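# A compact linear programming approach to linear semi-infinite programs with polynomial or analytic data on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear semi-infinite program whose data are polynomials of degree at most $d$ in one index variable. We prove that its discretization on $n$ equally spaced points has an exact linear reformulation in which the number of constraints and auxiliary variables is polynomial in $d$ and $\log n$. Dually, the cyclic polytope $\operatorname{conv}\{(t,\dots,t^d): t=0,\dots,n-1\}$ has extension complexity $(d+\log n)^{O(1)}$. The best earlier bound known to us is $O(\log n)^{\lfloor d/2\rfloor}$. For analytic data on an interval and bounded decision variables, it follows that accuracy $\varepsilon$ is reached by one linear program of size polylogarithmic in $1/\varepsilon$. The exponent in these bounds is an absolute constant, but a very large one.

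**Key words.** linear semi-infinite programming, discretization, extended formulation, cyclic polytope, nonnegative polynomial

## 1. Introduction

One-sided $L_1$ approximation, Chebyshev approximation and linear-phase filter design all lead to a linear semi-infinite program with one index variable.

**Program (D).**
$$\max\ b^Tw\quad\text{s.t.}\quad a(t)^Tw\le c(t)\quad\forall t\in[0,1].\tag{1.1}$$

Here $b,w\in\mathbb R^m$, and $c,a_1,\dots,a_m$ are continuous. The associated primal problem is posed over nonnegative measures $\xi$ on $[0,1]$.

**Program (P).**
$$\min\ \int c\,d\xi\quad\text{s.t.}\quad\int a\,d\xi=b.\tag{1.2}$$

The classical methods [10] impose the constraints on a grid or search for violated ones. Lin, Fang and Wu [12] avoided the search by maximizing
$$b^Tw-\mu\int e^{(a(t)^Tw-c(t))/\mu-1}\,dt$$
for small $\mu>0$. They identified the integral as the bottleneck, since its quadrature grid must be refined as $\mu$ decreases. Their one-dimensional examples used 400,000 subintervals. Direct discretization has the same drawback. Even for smooth data its error generally decays only like $n^{-2}$ [17], so the number $n$ of points is exponential in the number of correct digits.

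We ask whether auxiliary variables can compress such a grid to a number of linear constraints that is polynomial in the number of digits.

With semidefinite constraints, polynomial data admit an exact compact description [14]. Much less is known for linear constraints. Ben-Tal and Nemirovski [2] approximated the second-order cone by linear formulations of size polynomial in the dimension and $\log(1/\varepsilon)$. Fawzi [6] showed that the semidefinite cone has no such approximation. Efficient separation does not guarantee a compact formulation either, as the matching polytope shows [16].

The closest result is due to Bogomolov, Fiorini, Maksimenko and Pashkovich [3]. For the cyclic polytope
$$C(d,n)=\operatorname{conv}\{(t,t^2,\dots,t^d):t=0,\dots,n-1\}$$
they obtained a formulation with at most $2(2\lfloor\log_2(n-1)\rfloor+2)^{\lfloor d/2\rfloor}$ inequalities. This is exponential in $d$, and it stops improving on the grid at $d\approx2\log n/\log\log n$. They observed that no matching lower bound was known and that, by [7], purely combinatorial lower bounds cannot exceed $O(d^2\log n)$.

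We prove that $(d+\log n)^{O(1)}$ inequalities suffice, for all $d$ and $n$. The formulation is exact and can be written down in deterministic time polynomial in $d$ and $\log n$. We deduce linear formulations of size polynomial in $d$ and $\log(1/\varepsilon)$ that approximate the nonnegative polynomials of degree $d$ on an interval, and the real positive semidefinite Toeplitz matrices of order $d+1$. For Program (D) with analytic data and bounded $w$, the size is polylogarithmic in $1/\varepsilon$.

Several tools are borrowed. We use Yannakakis' factorization principle [19], guided by its interpretation in terms of communication protocols [4], and small-bias sets [1, 13]. The step count in Lemma 3.3 adapts Radzik's analysis of the discrete Newton method [15]. Adding local inequalities with rapidly varying weights is akin to Hrubeš's passage from monotone circuits to nonnegative factorizations [11]. The main new steps are Lemmas 3.4 and 3.7.

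Section 2 sets out the plan, and section 3 proves the main theorem. Section 4 treats the primal side and the passage from the grid to the interval. Examples and remarks follow in sections 5 and 6.

## 2. Basic ideas

A *formulation* of a set is a system of linear equations and inequalities whose solution set projects onto it. Its *size* is the number of constraints plus the number of auxiliary variables. Logarithms are natural, and every $O(1)$ is an absolute constant.

Fix $d,L\ge1$ and let $G=\{0,\dots,2^L-1\}$. We seek nonnegative functions $\beta_1,\dots,\beta_N$ on $G$, with $N\le(d+L)^{O(1)}$, whose conic hull contains every polynomial of degree at most $d$ that is nonnegative on $G$. Once the grid is rescaled to $G$, the discretization of (D) with polynomial data is then equivalent to the following program.

**Program (D$_\beta$).**
$$\max\ b^Tw\quad\text{s.t.}\quad c-a^Tw=\sum_{i=1}^Ny_i\beta_i\ \text{ on }G,\qquad y\ge0.\tag{2.1}$$

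At most $N+d+1$ of the equations in (2.1) are independent.

A *block* of *scale* $s(I)=s$ is a set $I=\{u,\dots,u+2^s-1\}\subseteq G$ with $2^s$ dividing $u$. Its two halves are its *children*, and $J^+$ denotes the parent of $J$. Write $t_0,\dots,t_{L-1}$ for the binary digits of $t$, so that the digits $t_i$ with $i\ge s(I)$ are constant on $I$. For a polynomial $f$ and $t\in G$, put
$$\tau_s(t)=2^{-s}(t\bmod2^s),\qquad f_I(t)=f\big(\min I+(t\bmod|I|)\big).$$
Thus $f_I$ is the periodic extension of $f|_I$. Let $\mathcal B$ be the convex cone generated by the nonnegative functions
$$1\pm\tau_s^k,\qquad0\le s\le L,\quad0\le k\le d.$$

If $I$ is far from the roots of a nonnegative $f$, then $f_I\in\mathcal B$. One can therefore write $f=\sum_I\mathbf 1_If_I$ over a suitable partition of $G$. However, as $f$ varies, exponentially many indicators $\mathbf 1_I$ occur. We shall replace $\mathbf 1_I$ by a *fingerprint*, which checks only $O(\log(d+L))$ parities of the digits of $t$. A fingerprint also accepts many points outside $I$. Three issues arise.

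(i) The partition must have few blocks.

(ii) A fingerprint may err only at points where $f$ is much larger than it is on the block.

(iii) The errors must be cancelled exactly, using nonnegative terms from a short fixed list.

From now on, $f$ is a nonconstant real polynomial of degree at most $d$ that is nonnegative on $G$. We scale it to have leading coefficient $\pm1$ and denote its complex roots, with multiplicity, by $z_i$. For a block $I$, let $[I]$ be the real interval $[\min I,\min I+|I|]$, and define
$$D_i(I)=\operatorname{dist}(z_i,[I])+2|I|,\qquad W(I)=\prod_iD_i(I),\qquad\rho(I)=\sum_i\frac{|I|}{D_i(I)}.$$
The number $W(I)$ bounds $f$ near $I$, and $\rho(I)>0$ is a smoothed count of the nearby roots.

Form a tree $\mathcal T$ with root $G$ by splitting a node $I$ into its children whenever $|I|>1$ and $\rho(I)>1/8$. The *weight* of a node is
$$\omega(I)=W(I)\ \text{ if }|I|>1,\qquad\omega(\{u\})=f(u).$$
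We shall use the parameters
$$\Gamma=600d^2L,\qquad K=10L\Gamma,\qquad k_0=\lceil70\log\Gamma\rceil,\qquad\ell=20k_0.\tag{2.2}$$
Note that $2^\ell\le(d+L)^{O(1)}$.

## 3. Main results

The first two lemmas settle issue (i).

**LEMMA 3.1.** *If $J$ is a child of a block $I$, then $\rho(J)\le\rho(I)\le d/2$ and*
$$\tfrac12\rho(I)\le\log W(I)-\log W(J)\le2\rho(I).\tag{3.1}$$
*Moreover, for every block $I$ and every $s\le s(I)$,*
$$\sum_{J\subseteq I,\ s(J)=s}\rho(J)^2\le18\rho(I)^2.\tag{3.2}$$

*Proof.* Put $x_i=|I|/D_i(I)\le1/2$. Passing from $[I]$ to one of its halves increases the distance to $z_i$ by an amount between $0$ and $|I|/2$. Hence
$$\frac{|J|}{D_i(J)}=\frac{|I|}{2\operatorname{dist}(z_i,[J])+2|I|}\le x_i,\qquad1-x_i\le\frac{D_i(J)}{D_i(I)}\le1-\frac{x_i}2.$$
The first assertions follow because $x\le-\log(1-x)\le2x$ on $[0,1/2]$.

By Minkowski's inequality, (3.2) follows if $\sum_J(|J|/D_i(J))^2\le18x_i^2$ for each $i$. Let $p$ be the point of $[I]$ nearest to $z_i$, and let $h=|z_i-p|$.

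If $h>|I|$, the sum is at most $(|I|/h)^2\le9x_i^2$.

If $h\le|I|$, then $x_i\ge1/3$. We have $\operatorname{dist}(z_i,[J])\ge\operatorname{dist}(p,[J])$, and for each integer $k\ge0$ at most three of the blocks satisfy $k\le\operatorname{dist}(p,[J])/|J|<k+1$. The sum is therefore at most $3\sum_{k\ge2}k^{-2}<2\le18x_i^2$. ∎

**LEMMA 3.2.** *The tree $\mathcal T$ has at most $\Gamma$ nodes. Every node $J\ne G$ satisfies*
$$\omega(J)\le e^{-1/16}\omega(J^+),\qquad\omega(J^+)\ge e^{-dL}W(G).\tag{3.3}$$
*For every node $J$ we have $\omega(J)\pm f_J\in\mathcal B$. For every leaf $J$ we also have $f_J-\frac12\omega(J)\in\mathcal B$.*

*Proof.* By (3.2), at most $64\cdot18\rho(G)^2\le288d^2$ nodes of each scale are split. Hence $|\mathcal T|\le1+576d^2L\le\Gamma$. The inequalities (3.3) follow from (3.1) and $\omega(J)\le W(J)$.

If $|J|=1$, then $f_J$ is the constant $\omega(J)\ge0$, and the remaining claims are clear. Let $|J|>1$, $u=\min J$ and $\tau=\tau_{s(J)}$. Then
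$$f_J=\pm\prod_i(u-z_i+|J|\tau)=\sum_kp_k\tau^k,\qquad\sum_k|p_k|\le\prod_i(|u-z_i|+|J|)\le W(J).$$
A polynomial in $\tau$ of degree at most $d$ belongs to $\mathcal B$ whenever its constant term is at least the sum of the absolute values of its other coefficients. This gives $W(J)\pm f_J\in\mathcal B$.

If $J$ is a leaf, then $\rho(J)\le1/8$. Since $f(u)\ge0$,
$$p_0=\prod_i|u-z_i|\ge\prod_i(D_i(J)-2|J|)\ge(1-2\rho(J))W(J)\ge\tfrac34W(J).$$
Thus $\sum_{k\ge1}|p_k|\le\frac14W(J)$, and $f_J-\frac12W(J)\in\mathcal B$. ∎

For issue (ii) we need a family of parity functions that does not depend on $f$. A *check* of scale $s\in\{0,\dots,L\}$ is a function
$$q_{r,s}(t)=\sum_{i\ge s}r_it_i\bmod2,\qquad r\in\mathbb F_2^L.$$
It is constant on each block of scale at most $s$, and it vanishes if $s=L$. A check *separates* blocks $I$ and $J$ if its scale is at least $s(I)$ and $s(J)$, and its values on the two blocks differ. We regard the digit $t_i$ as a check of scale $i$.

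By [1, 13], one can list, in time $(d+L)^{O(1)}$, a multiset $\mathcal R\subseteq(\mathbb F_2^L)^\ell$ on which every nontrivial character has mean at most $2^{-\ell-1}$ in absolute value. Expanding the indicator of an affine subspace $A$ in characters gives
$$\big|\Pr\nolimits_{\mathcal R}(A)-2^{-\operatorname{codim}A}\big|\le2^{-\ell-1}.\tag{3.4}$$

A *schedule* is a list of integers $L=s_0>\dots>s_k\ge0$, with $k\le k_0$, for which there are positive integers $g_0,\dots,g_{k-1}$ satisfying
$$g_0=1,\qquad g_{j+1}/g_j\in\{\tfrac12,1,2\},\qquad s_{j+1}=\max\{s_k,\ s_j-g_j\}.$$
A *test* is a tuple $(q_{r^1,\sigma_1},\dots,q_{r^\ell,\sigma_\ell})$ in which $(r^1,\dots,r^\ell)\in\mathcal R$ and the scales $\sigma_1\ge\dots\ge\sigma_\ell$ all belong to one schedule. There are at most $(L+1)3^{k_0}2^{\ell+k_0}|\mathcal R|$ tests.

Let $\mathcal H$ consist of the following tuples of checks, which we call *probes*:

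- all tests;
- all single checks $q_{r,s}$, where $r$ is a unit vector or a component of a member of $\mathcal R$;
- all strings of at most $\ell$ consecutive digits of $t$.

Each probe takes at most $2^\ell$ values, and $|\mathcal H|\le(d+L)^{O(1)}$.

For $\lambda>0$, the *cells of level $\lambda$* are the maximal nodes of $\mathcal T$ with weight at most $\lambda$. They are pairwise disjoint. In the next two lemmas we fix $\lambda\ge e^{-dL}W(G)$ and put $\delta(J)=\log(W(J)/\lambda)$.

Call a block $J$ *$g$-safe* if $\delta(J)\ge4g\rho(J)$. By Lemma 3.1, a $g$-safe block $J$ satisfies
$$\delta(J')\ge\tfrac12\delta(J)>0\quad\text{for all blocks }J'\subseteq J\text{ with }s(J')\ge s(J)-g.\tag{3.5}$$

**LEMMA 3.3.** *For every cell $I$ of level $\lambda$ there is a schedule with $s_k=s(I)$ such that, for each $j<k$, either $g_j=1$ or the block $I_j\supseteq I$ of scale $s_j$ is $g_j$-safe.*

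*Proof.* If $I=G$, take $k=0$. Otherwise start with $s_0=L$ and $g_0=1$. Set $s_{j+1}=\max\{s(I),s_j-g_j\}$, and stop when $s(I)$ is reached. If the process continues, let $g_{j+1}$ be the largest power of two $g$ with $1\le g\le2g_j$ for which $I_{j+1}$ is $g$-safe. If there is none, let $g_{j+1}=1$.

When $g_j\ge2$, (3.5) and the monotonicity of $\rho$ show that $I_{j+1}$ is $(g_j/2)$-safe. Hence $g_{j+1}/g_j\in\{\frac12,1,2\}$. It remains to prove that the number $k$ of steps is at most $k_0$. We may assume $k\ge3$.

For $j<k$, put $\delta_j=\delta(I_j)$ and $\rho_j=\rho(I_j)$. These blocks are proper ancestors of a cell, so $\delta_j>0$ and $\rho_j>1/8$. Both sequences are nonincreasing. For $j\le k-2$, (3.1) gives
$$\delta_j-\delta_{j+1}\ge\tfrac12g_j\rho_{j+1}.\tag{3.6}$$
Since $\delta_0\le dL$, it follows that
$$\tfrac1{128}\le\delta_j\rho_j\le\tfrac12d^2L\qquad(j\le k-2).\tag{3.7}$$

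Call $j\in\{1,\dots,k-2\}$ *tight* if $g_j\le g_{j-1}$. For such $j$ the block $I_j$ is not $2g_j$-safe, that is, $\delta_j<8g_j\rho_j$. Either $\rho_{j+1}\le\rho_j/2$, or (3.6) gives $\delta_j-\delta_{j+1}\ge\delta_j/32$. In both cases
$$\delta_{j+1}\rho_{j+1}\le\tfrac{31}{32}\delta_j\rho_j.$$
By (3.7), the number $v$ of tight indices is at most $1+32\log(64d^2L)$.

The step length doubles at every index that is not tight, and it is at worst halved at a tight one. Since $g_{k-2}\le L$, at most $v+\log_2L$ indices are not tight. Thus $k\le2+2v+\log_2L\le k_0$. ∎

The next lemma is the central point. Cells of one level may have very different scales, and a fine check is useless against a coarse cell. Nevertheless, logarithmically many checks separate one cell from all the others.

**LEMMA 3.4.** *For every cell $I$ of level $\lambda$ there are two tests, all of whose checks have scale at least $s(I)$, such that every other cell of level $\lambda$ is separated from $I$ by one of these checks.*

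*Proof.* Use the schedule of Lemma 3.3, with $I_k=I$. To each cell $J\ne I$ we assign a *witness*. This is a node of $\mathcal T$ that contains $J$, is disjoint from $I$, and has its scale in the schedule. It suffices to separate all witnesses from $I$.

*Case 1: $s(J)\le s(I)$.* The witness is the block of scale $s(I)$ containing $J$.

*Case 2: $s(J)>s(I)$.* Here $|J|>1$, so $\delta(J)\le0$. Let $j$ be the largest index with $J\subseteq I_j$. Then $j<k$, and $J\ne I_j$ because $J$ is disjoint from $I$.

If $g_j=1$, the witness is the sibling of $I_{j+1}$, and we say that it has type $(j,1)$.

If $g_j>1$, put $J_0=I_j$, which is $g_j$-safe. Suppose that $J_i\supseteq J$ has scale $s_{j+i}$ and is $g_{j+i}$-safe. By (3.5),
$$s(I)<s(J)<s_{j+i}-g_{j+i}.$$
Hence $j+i+1<k$, and $J$ has an ancestor $J_{i+1}$ of scale $s_{j+i+1}$ with $\delta(J_{i+1})\ge\delta(J_i)/2$. This process must stop, so there is a first $i\ge1$ for which $J_i$ is not $g_{j+i}$-safe. We take $J_i$ as the witness and give it type $(j,i)$. It satisfies
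$$\rho(J_i)>\frac{\delta(J_i)}{4g_{j+i}}\ge\frac{2^{-i}\delta(I_j)}{4\cdot2^ig_j}\ge4^{-i}\rho(I_j).$$

By (3.2), there are at most $18\cdot16^i$ witnesses of type $(j,i)$. This bound also holds when $g_j=1$. By the choice of $j$, such a witness and $I$ lie in different blocks at each of the $i$ scales $s_{j+1},\dots,s_{j+i}$.

For the first test, use five checks at each of the scales $s_1,\dots,s_k$ and $k_0$ further checks at scale $s_k$. Fill the unused positions with scale $L$. Draw the vectors at random from $\mathcal R$.

A witness of type $(j,i)$ escapes separation only if the vectors lie in a certain subspace of codimension $5i$. A witness from Case 1 escapes only on a subspace of codimension $k_0$. There are at most $\Gamma$ witnesses, so by (3.4) the expected number that escape is at most
$$\sum_{j<k}\sum_{i\ge1}18\cdot16^i\,32^{-i}+\Gamma2^{-k_0}+\Gamma2^{-\ell-1}\le18k+2\le\ell.$$
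Fix a first test from which at most $\ell$ witnesses escape.

In the second test, assign to each escaping witness its own check, at the scale of that witness, and again fill the unused positions with scale $L$. The vectors for which all the assigned checks separate form a nonempty affine subspace of codimension at most $\ell$. By (3.4), this subspace meets $\mathcal R$. ∎

We can now define the fingerprints. For a node $I\ne G$, put
$$\lambda_I=K\omega(I^+),$$
and let $\hat I\supseteq I^+$ be the cell of level $\lambda_I$ containing $I$. By (3.3), Lemma 3.4 applies at this level, and
$$s(\hat I)-s(I)\le1+16\log K\le\ell.$$
Let $\chi_I$ be the indicator of the set of $t\in G$ with the following two properties:

- the two tests given by Lemma 3.4 for $\hat I$ take the same values at $t$ as on $\hat I$;
- the digits $t_i$ with $s(I)\le i<s(\hat I)$ agree with those of $I$.

Thus $\chi_I$ is a function of three probes. It asks that certain checks, all of scale at least $s(I)$, take their values on $I$. Set $\chi_G=1$.

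We turn to issue (iii). Let $\mathcal C_p$ be the convex cone generated by the nonnegative functions on $G$ that depend on at most $p$ probes. The product of a member of $\mathcal C_p$ and a member of $\mathcal C_{p'}$ lies in $\mathcal C_{p+p'}$. We write
$$u\preceq v\quad\text{if}\quad v-u\in\mathcal C_{11}.$$

Let $\Delta_J(t)$ be the number of positions $i\ge s(J)$ at which $t_i$ differs from the corresponding digit of $J$, and put
$$E_J=\chi_J\Delta_J.$$
This function is positive exactly where the fingerprint of $J$ errs. Clearly $E_G=0$, and both $\Delta_J$ and $L-\Delta_J$ lie in $\mathcal C_1$. Therefore
$$E_J\in\mathcal C_4,\qquad L-E_J=(L-\Delta_J)+(1-\chi_J)\Delta_J\in\mathcal C_4.\tag{3.8}$$

**LEMMA 3.5.** *Let $\psi$ be a $\{0,1\}$-valued function of at most nine probes, and let $J$ be a block. Suppose that whenever $\psi(t)=1$, some check of scale at least $s(J)$ in these probes differs at $t$ from its value on $J$. Then $\psi\preceq\psi\Delta_J$.*

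*Proof.* Fix $u\in J$, and let $q_{r,s}$, with $s\ge s(J)$, be a check occurring in a probe. Put $e_i(t)=\mathbf 1[q_{r,i}(t)\ne q_{r,i}(u)]$. Then $e_L=0$, and
$$e_{i+1}+\mathbf 1[t_i\ne u_i]-e_i$$
is a nonnegative function of the two probes $q_{r,i+1}$ and $t_i$. Summing over $i\ge s$ shows that $\Delta_J-e_s\in\mathcal C_2$.

Write $\psi$ as a sum of indicators $\phi$, each of which fixes the values of all the given probes. For each $\phi$ there is a check as above with $\phi e_s=\phi$. Hence $\phi(\Delta_J-1)=\phi(\Delta_J-e_s)\in\mathcal C_{11}$. ∎

For a node $J\ne G$, let $\chi'_J$ be the product of $\chi_{J^+}$ and the indicator that $t_{s(J)}$ agrees with the corresponding digit of $J$. Both $\chi_J$ and $\chi'_J$ are substitutes for $\mathbf 1_J$. Their disagreement is recorded by
$$\phi_J=\chi'_J(1-\chi_J),\qquad\psi_J=\chi_J(1-\chi'_J),\qquad\theta_J=\phi_J+\psi_J.$$
These are $\{0,1\}$-valued functions of seven probes.

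**LEMMA 3.6.** *For every node $J\ne G$ we have $\theta_J\preceq E_{J^+}+E_J$.*

*Proof.* Wherever $\phi_J=1$ or $\psi_J=1$, one of the checks defining $\chi_J$ or $\chi'_J$ differs from its value on $J$. Thus Lemma 3.5 applies to both functions. Moreover, $\Delta_J=\Delta_{J^+}$ wherever $\chi'_J=1$. Consequently,
$$\phi_J\preceq\phi_J\Delta_J=\phi_J\Delta_{J^+}\preceq E_{J^+},\qquad\psi_J\preceq\psi_J\Delta_J\preceq E_J.\qquad∎$$

Let $\mathcal U$ be a subtree of $\mathcal T$ with root $G$ in which every node has two children or none. For every node $I$ that is split,
$$\chi_If_I=\sum_{J^+=I}\chi'_Jf_J.$$
Indeed, $f_I(t)=f_J(t)$ for the child $J$ selected by the digit $t_{s(I)-1}$. Summing over the inner nodes of $\mathcal U$, and using $\chi'_J-\chi_J=\phi_J-\psi_J$, we get
$$f=\sum_{J\text{ leaf of }\mathcal U}\chi_Jf_J+\sum_{J\in\mathcal U\setminus\{G\}}(\phi_J-\psi_J)f_J.\tag{3.9}$$
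The same identity holds with $f$ and all the $f_J$ replaced by $1$.

The next lemma shows that the leaves can pay for all the disagreements. Put
$$S=\sum_{J\text{ leaf of }\mathcal T}\omega(J)\chi_J,\qquad E=\sum_{J\in\mathcal T\setminus\{G\}}\omega(J^+)E_J.$$

**LEMMA 3.7.** *We have*
$$\sum_{J\in\mathcal T\setminus\{G\}}\omega(J)\theta_J\ \preceq\ 3E\ \preceq\ \tfrac12S.$$

*Proof.* The first relation follows from Lemma 3.6, because weights decrease down the tree, each node has at most two children, and $E_G=0$.

For the second, fix a node $I\ne G$. Let $\mathcal U$ consist of $G$ and all nodes whose parent has weight greater than $\lambda_I$. The leaves of $\mathcal U$ are the cells of level $\lambda_I$, together with those leaves of $\mathcal T$ whose weight exceeds $\lambda_I$. Call the latter *heavy*.

Apply (3.9) to the constant $1$ and multiply by $E_I$. The functions $\psi_JE_I$ and $(L-E_I)\theta_J$ lie in $\mathcal C_{11}$ by (3.8), so
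$$E_I\preceq\sum_{J\text{ leaf of }\mathcal U}E_I\chi_J+L\sum_{J\in\mathcal U\setminus\{G\}}\theta_J.\tag{3.10}$$
There are three kinds of terms in the first sum.

*Case 1: $J$ is heavy.* By (3.8), $E_I\chi_J\preceq L\chi_J$.

*Case 2: $J$ is a cell other than $\hat I$.* One of the checks defining $\chi_I$ separates $J$ from $\hat I$. Lemma 3.5 gives $\chi_I\chi_J\preceq\chi_I\chi_J\Delta_J\preceq E_J$. Hence $E_I\chi_J\preceq L\chi_I\chi_J\preceq LE_J$.

*Case 3: $J=\hat I$.* Wherever $\chi_I=1$, the digits between the two scales agree with those of $I$, so $\Delta_I=\Delta_J$. Hence $E_I\chi_J=\chi_IE_J\preceq LE_J$.

Substituting these relations and Lemma 3.6 into (3.10), we obtain
$$E_I\preceq L\sum_{J\text{ heavy}}\chi_J+4L\sum_{J\in\mathcal U\setminus\{G\}}E_J.$$
In the first sum $\omega(J)>K\omega(I^+)$, and in the second $\omega(J^+)>K\omega(I^+)$. Therefore
$$\omega(I^+)E_I\preceq\frac LK(S+4E).$$
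Now sum over the at most $\Gamma$ choices of $I$. Since $K=10L\Gamma$, the result is $10E\preceq S+4E$, that is, $6E\preceq S$. ∎

With the three issues settled, the main theorem follows.

**THEOREM 3.8.** *For all $d,L\ge1$ there are $N\le(d+L)^{O(1)}$ nonnegative functions $\beta_1,\dots,\beta_N$ on $G$ such that every real polynomial of degree at most $d$ that is nonnegative on $G$ coincides on $G$ with a nonnegative combination of them.*

*Proof.* Take all the functions
$$\mathbf 1[h_1=v_1,\dots,h_{11}=v_{11}]\,(1\pm\tau_s^k),\tag{3.11}$$
where $h_i\in\mathcal H$, $v_i$ is a binary string of the same length as $h_i$, $0\le s\le L$ and $0\le k\le d$. They do not depend on $f$. Their number is at most $2(d+1)(L+1)(2^\ell|\mathcal H|)^{11}$. Their conic hull contains every product of a member of $\mathcal C_{11}$ and a member of $\mathcal B$, and in particular the nonnegative constants.

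For nonconstant $f$, rewrite (3.9), with $\mathcal U=\mathcal T$, as
$$\begin{aligned}f={}&\sum_{J\text{ leaf}}\chi_J\big(f_J-\tfrac12\omega(J)\big)\\&+\sum_{J\ne G}\Big[\phi_J\big(\omega(J)+f_J\big)+\psi_J\big(\omega(J)-f_J\big)\Big]\\&+\Big[\tfrac12S-\sum_{J\ne G}\omega(J)\theta_J\Big].\end{aligned}$$
The first two lines lie in the conic hull of (3.11) by Lemma 3.2, and the third does by Lemma 3.7. ∎

**COROLLARY 3.9.** *For $d\ge1$ and $n\ge2$, the cone of real polynomials of degree at most $d$ that are nonnegative on $\{0,\dots,n-1\}$ has a rational formulation*
$$\{f:\ Af=By\ \text{ for some }y\ge0\}\tag{3.12}$$
*of size $(d+\log n)^{O(1)}$, where $f$ is identified with its coefficient vector. It can be computed deterministically in time $(d+\log n)^{O(1)}$.*

*Proof.* If $2^L\le n<2^{L+1}$, the grid is a union of two translates of $G$. It therefore suffices to treat $G$.

Require that $f-\sum y_i\beta_i$ be orthogonal in $\ell^2(G)$ to each $\beta_i$ and to $1,t,\dots,t^d$. This difference lies in the span of these functions, so the requirement says that it vanishes on $G$. Theorem 3.8 now gives (3.12).

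It remains to compute the inner products. Each is the sum of a polynomial in $u=t\bmod2^s$ and $v=t\bmod2^{s'}$, of degree at most $d$ in each variable, over a set defined by at most $22\ell$ parity equations. Process the digits of $t$ one at a time. For each vector of partial parities, store the sums of the monomials $u^iv^j$, $0\le i,j\le d$, over the partial digit strings that produce it. The binomial theorem updates this table when a digit is added. The table has at most $2^{22\ell}(d+1)^2$ entries, each with $O(dL)$ bits. ∎

Substituting $f=c-a^Tw$ in (3.12), after an affine change of $t$, gives an exact reformulation of Program (D) with polynomial data on any equally spaced grid. The same constraints serve every objective $b$.

## 4. Primal formulation and approximation in optimal value

On a grid, Program (P) with polynomial data involves only the moments of $\xi$ up to order $d$. These have an equally short description.

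**THEOREM 4.1.** *For $d\ge1$ and $n\ge2$, the cone generated by the vectors $(1,t,\dots,t^d)$, $t=0,\dots,n-1$, and the cyclic polytope $C(d,n)$ have formulations of size $(d+\log n)^{O(1)}$. Both are computable in time $(d+\log n)^{O(1)}$.*

*Proof.* The cone is dual to (3.12). By Farkas' lemma it equals $\{A^Tu:B^Tu\ge0\}$. The polytope is its section at first coordinate $1$. ∎

Polynomial dependence on both $d$ and $\log n$ is necessary. For $d\ge2$ and $n\ge d^2$, the polytope $C(d,n)$ has at least $\binom n{\lfloor d/2\rfloor}$ faces. The face-counting bound of [9] then requires $\Omega(d\log n)$ inequalities.

We next return to the whole interval. Let $\|f\|$ denote the maximum of $|f|$ on $[0,1]$.

**LEMMA 4.2.** *For $d\ge1$ and $0<\eta\le1/2$ there is a cone $Q(d,\eta)$ of polynomials of degree at most $d$, with a formulation of size $(d+\log(1/\eta))^{O(1)}$, such that*
$$f\ge0\text{ on }[0,1]\ \Longrightarrow\ f\in Q(d,\eta)\ \Longrightarrow\ f\ge-\eta\|f\|\text{ on }[0,1].$$

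*Proof.* Impose nonnegativity at $n=1+\lceil d^2/\eta\rceil$ equally spaced points, including $0$ and $1$, and use Corollary 3.9. Every point of the interval is within $\eta/(2d^2)$ of the grid, and Markov's inequality gives $\|f'\|\le2d^2\|f\|$. ∎

**THEOREM 4.3.** *Suppose $|a_j|,|c|\le1$ on $[0,1]$. Let $R\ge1$, $0<\varepsilon<1$ and $\eta=\varepsilon/(5(1+R))$. Assume that $[0,1]$ is a union of $p$ closed intervals, on each of which every one of $a_1,\dots,a_m,c$ is within $\eta$ of a polynomial of degree at most $d$. Then there is a polyhedron $F\subseteq\mathbb R^m$, with a formulation of size $p\,(d+\log(1/\eta))^{O(1)}$, such that for $\|w\|_1\le R$,*
$$w\text{ is feasible for (D)}\ \Longrightarrow\ w\in F\ \Longrightarrow\ a(t)^Tw\le c(t)+\varepsilon\quad\forall t\in[0,1].\tag{4.1}$$

*In particular, suppose the data extend holomorphically, with modulus at most $1$, to a fixed complex neighborhood $U$ of $[0,1]$. Then the size can be taken to be at most $C_U\log^{O(1)}(1/\eta)$, independently of $m$.*

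*Proof.* On each interval, let $\tilde f_w$ be the polynomial obtained from $c-a^Tw$ by replacing the data with their approximants. It is affine in $w$. For $\|w\|_1\le R$ it differs from $c-a^Tw$ by at most $\varepsilon/5$.

Rescale each interval to $[0,1]$, and define $F$ by the $p$ conditions $\tilde f_w+\varepsilon/5\in Q(d,\eta)$. The first implication in (4.1) is immediate. For the second, note that $\|\tilde f_w+\varepsilon/5\|\le3(1+R)$. Lemma 4.2 gives $\tilde f_w+\varepsilon/5\ge-3\varepsilon/5$, and hence $c-a^Tw\ge-\varepsilon$.

In the analytic case, $U$ contains a Bernstein ellipse of $[0,1]$ with some parameter $\varrho>1$. Truncating the Chebyshev series at degree $d$ causes an error of at most $2\varrho^{-d}/(\varrho-1)$ [18, Theorem 8.2]. We may therefore take $p=1$ and $d\le C_U\log(1/\eta)$. ∎

Under the interior point assumption also made in [12], one linear program yields a feasible and nearly optimal point.

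**COROLLARY 4.4.** *In the setting of Theorem 4.3, suppose that the ball $\|w\|_1\le R$ contains an optimal solution of (D), with value $v(D)$. Suppose it also contains a point $\bar w$ with $c-a^T\bar w\ge\gamma>0$ on $[0,1]$. Let $\hat w$ maximize $b^Tw$ over the intersection of $F$ with this ball. Then*
$$w'=\frac{\gamma\hat w+\varepsilon\bar w}{\gamma+\varepsilon}$$
*is feasible for (D), and*
$$0\le v(D)-b^Tw'\le\frac\varepsilon\gamma\big(v(D)-b^T\bar w\big).$$

*Proof.* By (4.1), we have $c-a^T\hat w\ge-\varepsilon$ and $b^T\hat w\ge v(D)$. Take the stated convex combination. ∎

The ball adds only $O(m)$ to the size of the program.

## 5. Examples

The examples below indicate the scope of the results. We report no computations.

### 5.1. $L_1$ problems

The one-dimensional test problems in [12] have the form
$$\min\ \sum_{j=1}^m\frac{w_j}j\quad\text{s.t.}\quad\sum_{j=1}^mw_jt^{j-1}\ge h(t)\quad\forall t\in[0,1].$$
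For any fixed function $h$ analytic on $[0,1]$, Theorem 4.3 applies after scaling, with $d=O(m+\log(1/\eta))$. On the ball $\|w\|_1\le R$, accuracy $\varepsilon$ is thus reached by a linear program of size polynomial in $m$ and $\log(R/\varepsilon)$.

The two instances in [12] reduce to degree $8$, and for so small a fixed degree the construction of [3] is much shorter than ours. The gain appears when $m$ grows, or when $h$ must be approximated by polynomials whose degree grows with the accuracy.

### 5.2. Toeplitz matrices

For $d\ge1$ and $0<\varepsilon\le1/2$, we construct a cone $Q$ of real symmetric Toeplitz matrices $X=(x_{|i-j|})_{i,j=0}^d$, with a formulation of size $(d+\log(1/\varepsilon))^{O(1)}$, such that
$$X\text{ is positive semidefinite}\ \Longrightarrow\ X\in Q\ \Longrightarrow\ \lambda_{\min}(X)\ge-\varepsilon x_0.$$

By the Carathéodory–Toeplitz theorem, $X$ is positive semidefinite exactly when $x_k=\int_{-1}^1T_k\,d\xi$ for some nonnegative measure $\xi$, where $T_k$ is the $k$th Chebyshev polynomial. Take $n=1+\lceil2d^3/\varepsilon\rceil$ equally spaced points of $[-1,1]$, including the endpoints. Let $Q$ consist of those $X$ for which some nonnegative measure on this grid has Chebyshev moments $y_k$ with
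$$y_0=x_0,\qquad|x_k-y_k|\le\frac{\varepsilon x_0}{2d}\quad(1\le k\le d).$$

Theorem 4.1 gives the size bound. The first implication follows by moving mass to the nearest grid point, since $|T_k'|\le d^2$. The second holds because $X$ differs from the positive semidefinite matrix $(y_{|i-j|})$ by at most $\varepsilon x_0$ in operator norm.

Without the Toeplitz structure, even a fixed relative accuracy requires size $\exp(\Omega(\sqrt d))$ [6].

## 6. Concluding remarks

1. For polynomial data of degree $d$ in one index variable, an equally spaced grid of $n$ points can be replaced exactly by a linear formulation of size $(d+\log n)^{O(1)}$. For analytic data on an interval and bounded decision variables, a size polylogarithmic in $1/\varepsilon$ gives accuracy $\varepsilon$.

2. After its equations are eliminated, this formulation is an ordinary linear program in inequality form. The entropic perturbation of [5, 12] turns it into an unconstrained problem with one exponential term for each inequality. No integral over the index set remains, and the number of terms does not depend on $\mu$.

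3. The exact result does not extend to arbitrary grids. Already for $d=2$, some $n$-point subsets of $\{1,\dots,2n\}$ require $\Omega(\sqrt{n/\log n})$ inequalities [8].

4. The exponent produced by the proof is very large. For grids of practical size, our formulation is far larger than the grid itself. We have not tried to optimize the exponent, and the true order of the extension complexity of $C(d,n)$ remains open.

5. The proof uses the factorization of a univariate polynomial into linear factors. It makes no claim about index sets of dimension two or more.

## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, *Simple constructions of almost k-wise independent random variables*, Random Structures Algorithms, 3 (1992), pp. 289–304.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[3] Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich, *Small extended formulations for cyclic polytopes*, Discrete Comput. Geom., 53 (2015), pp. 809–816; arXiv:1401.8138.

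[4] Y. Faenza, S. Fiorini, R. Grappe, and H. R. Tiwary, *Extended formulations, nonnegative factorizations, and randomized communication protocols*, Math. Program., 153 (2015), pp. 75–94.

[5] S.-C. Fang, *An unconstrained convex programming view of linear programming*, Z. Oper. Res., 36 (1992), pp. 149–161.

[6] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, Math. Oper. Res., 46 (2021), pp. 1479–1489; arXiv:1811.09649.

[7] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis, *Combinatorial bounds on nonnegative rank and extended formulations*, Discrete Math., 313 (2013), pp. 67–83.

[8] S. Fiorini, T. Rothvoß, and H. R. Tiwary, *Extended formulations for polygons*, Discrete Comput. Geom., 48 (2012), pp. 658–668.

[9] M. X. Goemans, *Smallest compact formulation for the permutahedron*, Math. Program., 153 (2015), pp. 5–11.

[10] R. Hettich and K. O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

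[11] P. Hrubeš, *On ε-sensitive monotone computations*, Comput. Complexity, 29 (2020), article 6.

[12] C.-J. Lin, S.-C. Fang, and S.-Y. Wu, *An unconstrained convex programming approach to linear semi-infinite programming*, SIAM J. Optim., 8 (1998), pp. 443–456.

[13] J. Naor and M. Naor, *Small-bias probability spaces: Efficient constructions and applications*, SIAM J. Comput., 22 (1993), pp. 838–856.

[14] Yu. Nesterov, *Squared functional systems and optimization problems*, in High Performance Optimization, Kluwer, Dordrecht, 2000, pp. 405–440.

[15] T. Radzik, *Newton's method for fractional combinatorial optimization*, in Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659–669.

[16] T. Rothvoß, *The matching polytope has exponential extension complexity*, in Proc. 46th ACM Symposium on Theory of Computing, 2014, pp. 263–272.

[17] G. Still, *Discretization in semi-infinite programming: The rate of convergence*, Math. Program., 91 (2001), pp. 53–69.

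[18] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.

[19] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.
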